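# Three objectives cost the BFGS method with Wolfe line searches a factor of the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the multiobjective BFGS method with Wolfe line searches of Prudente and Souza on strongly convex problems with condition number $\kappa$. For one objective, the method is known to contract by a factor $1-\Omega(\kappa^{-1})$ per iteration, on average, after an initial phase. We show that this fails for three objectives. For every large $\kappa$ and every $N$, we construct three smooth functions of three variables on which the factor is $1-O(\kappa^{-2})$ for $N$ iterations. The initial matrices are identities, and the step sizes are exact and satisfy the Wolfe conditions. For a fixed number of objectives and moderately scaled initial matrices, the exponent 2 is optimal both for halving the standard merit function and for runs with constant multipliers. With two objectives, halving takes only $O(\kappa^{1.62})$ iterations. For general runs and arbitrary accuracy, we prove an upper bound with exponent 3.

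**Keywords:** multiobjective optimization, BFGS method, Wolfe line search, iteration complexity, lower bound

**AMS subject classifications:** 65K05, 90C29, 90C53, 90C60

## 1 Introduction

Descent methods for multiobjective optimization decrease several functions at once, without fixing weights for them in advance. Examples are the steepest descent [6], Newton [5], conjugate gradient [11], and quasi-Newton [14, 15, 16] methods. A recurring question is whether such a method keeps the guarantees of its scalar model.

Suppose that the eigenvalues of all Hessians lie in $[a,b]$, and let $\kappa:=b/a$. For steepest descent the answer is positive: accuracy $\epsilon$ is reached in $O(\kappa\log(1/\epsilon))$ iterations for any number of objectives [7, 19].

The multiobjective BFGS method, due to Povalej [14], stores one matrix per objective. Prudente and Souza [15] combined it with the vector Wolfe conditions of [11]. They proved R-linear convergence on strongly convex problems, and Q-superlinear convergence when the Hessians are also Lipschitz continuous. Thus the qualitative scalar theory carries over.

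The scalar theory has since become quantitative. Rodomanov [17] proved an upper bound of order $\kappa^2$ for an inexact line search. Jin, Jiang, and Mokhtari [8] showed that the Wolfe conditions give order $\kappa$, matching steepest descent; see also [4]. On the negative side, Liu, Li, and Wen [9] showed that the Q-order of scalar BFGS can equal one. Sampaio [18] obtained multiobjective lower bounds for first-order methods by embedding scalar instances. These results do not decide whether the R-linear rate of [15] can be sharpened to that of [8].

We prove that it cannot. With three objectives and three variables, the algorithm of [15] can need
$$\Omega\big(\kappa^2\log(1/\epsilon)\big)$$
iterations to reduce the distance to its limit by a small factor $\epsilon$. The functions depend on $\kappa$ and $\epsilon$, and satisfy all the assumptions of [15]. From the same initial point and matrix, scalar BFGS with Wolfe steps minimizes any convex combination of them to that accuracy in $O(\kappa\log(\kappa/\epsilon))$ iterations.

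The cause is the vector curvature condition. In [15, Remark 3.1] it serves to exclude short steps, but it can be met by an objective that has no influence on the direction. In our example, the first objective alone determines the directions, and the iterates follow a tight spiral. The other two take turns stopping the line search at a fraction of order $1/\kappa$ of the unit step. Each is nearly flat during the other's turn, which erases from its matrix the curvature it has just measured.

We also prove upper bounds. For a fixed number $m\geq3$ of objectives and initial matrices with Byrd–Nocedal potential $O(\kappa)$, the worst-case time to halve the merit function is $\Theta(\kappa^2)$. Two objectives are not enough for this. For arbitrary accuracy and $m\ge3$, we place the exponent between 2 and 3 but do not determine it.

We prescribe self-similar iterates and fit the functions afterwards. This technique is well known from the examples of Dai [3] and Mascarenhas [13]; for recent related constructions, see [9, 10, 12]. Chen, Tang, and Yang [2] pointed out that imbalanced objectives shorten steepest descent steps. Our upper bounds use the potential of Byrd and Nocedal [1] and the averaging argument of [8].

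Section 2 collects preliminaries, and section 3 recalls the algorithm. The lower bound is proved in section 4 and the upper bounds in section 5. Section 6 lists the remaining questions.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $p\cdot q=p^Tq$. Inequalities between vectors are componentwise. The class $\mathcal F(a,b)$ consists of the $C^2$ maps $F:\mathbb R^n\to\mathbb R^m$ with $aI\preceq\nabla^2F_j\preceq bI$ everywhere for all $j$, where $a>0$. For $\lambda$ in the unit simplex, $F_\lambda:=\sum_j\lambda_jF_j$.

Define
$$\mathcal D(x,d):=\max_j\nabla F_j(x)\cdot d,\qquad u(x):=\sup_z\min_j\,[F_j(x)-F_j(z)].$$
The merit function $u$ is the one used in [19]. For $m=1$ it is the optimality gap. If $F\in\mathcal F(a,b)$, every Pareto optimal point minimizes some $F_\lambda$, and for every $\lambda$,
$$u(x)\le F_\lambda(x)-\min F_\lambda\le\|\nabla F_\lambda(x)\|^2/(2a).\tag{1}$$
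Taking $z=(x+x')/2$ in the definition of $u$ shows that
$$F(x')\le F(x)\ \Longrightarrow\ \|x-x'\|^2\le 8u(x)/a.\tag{2}$$

For $B\succ0$ and $s\cdot y>0$, the BFGS update is the positive definite matrix
$$\mathcal B(B,s,y):=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s\cdot y},\qquad\det\mathcal B(B,s,y)=\frac{s\cdot y}{s^TBs}\det B.\tag{3}$$
In dimension two, if $e$ is a unit vector orthogonal to $s$, the Schur complement formula gives
$$B-\frac{Bss^TB}{s^TBs}=\frac{\|s\|^2\det B}{s^TBs}\,ee^T.\tag{4}$$

**Lemma 2.1.** *Consider finitely many triples $(x_k,g_k,f_k)$ with distinct points $x_k$, and let $\Delta_{lk}:=f_l-f_k-g_k\cdot(x_l-x_k)$. Suppose that, for some $R\ge1$ and all $k,l$,*
$$\Delta_{lk}\ge\|x_l-x_k\|^2/8,\qquad\|g_l-g_k\|^2\le R\,\Delta_{lk}.$$
*Then there is a $C^\infty$ function $f$ with bounded third derivatives such that $f(x_k)=f_k$, $\nabla f(x_k)=g_k$, and $I/16\preceq\nabla^2f\preceq3RI$.*

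**Proof.** By [20, Theorem 4], finite data are interpolated by a convex function with $R'$-Lipschitz gradient if and only if $\|g_l-g_k\|^2\le2R'\Delta_{lk}$ for all $k,l$. Subtract the values and gradients of $\|x\|^2/16$ from the data. The new data satisfy
$$\Delta'_{lk}\ge\Delta_{lk}/2,\qquad\|g'_l-g'_k\|^2\le(2R+1/4)\Delta_{lk},$$
so the criterion holds with $R'=2R+1/4$. Adding the quadratic back gives a $1/8$-strongly convex interpolant with $(2R+3/8)$-Lipschitz gradient.

Mollify this interpolant. Then restore the values and gradients at the $x_k$ by adding affine functions times fixed cutoffs with disjoint supports. These corrections tend to zero in $C^2$ with the mollification radius. $\square$

## 3 Algorithm

On $\mathcal F(a,b)$, the method of [15] takes the following form.

---

**Algorithm 1.** Let $c_1\in\,]0,1/2[$, $c_2\in\,]c_1,1[$, $x^0\in\mathbb R^n$, and $B_1^0,\dots,B_m^0\succ0$. For $k=0,1,\dots$:

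**Step 1.** Let $d^k$ and $\theta_k$ be the minimizer and the minimum of
$$d\mapsto\max_j\big\{\nabla F_j(x^k)\cdot d+\tfrac12d^TB_j^kd\big\}.\tag{5}$$

**Step 2.** If $\theta_k=0$, stop.

**Step 3.** Set $x^{k+1}:=x^k+\alpha_kd^k$, where $\alpha_k>0$ satisfies
$$F_j(x^k+\alpha_kd^k)\le F_j(x^k)+c_1\alpha_k\mathcal D(x^k,d^k)\quad\text{for all }j,\tag{6}$$
$$\mathcal D(x^k+\alpha_kd^k,d^k)\ge c_2\mathcal D(x^k,d^k).\tag{7}$$
The value $\alpha_k=1$ is taken whenever it is admissible.

**Step 4.** Set $B_j^{k+1}:=\mathcal B\big(B_j^k,\,x^{k+1}-x^k,\,\nabla F_j(x^{k+1})-\nabla F_j(x^k)\big)$ for all $j$.

---

We call $\alpha_k$ *exact* if $\mathcal D(x^{k+1},d^k)=0$. By [15, Section 2], problem (5) has a multiplier $\lambda^k$ in the unit simplex with
$$\sum_j\lambda_j^kB_j^kd^k=-\nabla F_{\lambda^k}(x^k),\qquad2|\theta_k|=\sum_j\lambda_j^k(d^k)^TB_j^kd^k.\tag{8}$$
Every run stops at, or converges to, a Pareto optimal point $x^*$ [15, Theorem 4.3]. We measure the initial matrices by the potential
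$$\Psi:=\max_j\psi(B_j^0/b),\qquad\psi(B):=\operatorname{tr}B-\ln\det B\ge\tfrac12\operatorname{tr}B.$$

**Remark 3.1.** For $m=1$, [8, Theorem 4.1] implies
$$u(x^k)\le\big(1-2c_1(1-c_2)e^{-\Psi/k}/\kappa\big)^ku(x^0),\qquad k\ge1.$$
Thus $O(\Psi+\kappa\log(1/\epsilon))$ iterations reduce $u$ by the factor $\epsilon$. Our example has $\Psi=O(\kappa)$.

## 4 Lower Bound

We first build a slow scalar run in the plane, whose steps are too short for the scalar Wolfe conditions. We then add two objectives and one variable, so that these steps become admissible.

Fix a smooth convex $\Theta:\mathbb R\to\mathbb R$ that is constant on $]-\infty,0.36]$ and equals the identity on $[0.81,\infty[$. Fix $L\ge5$ such that the Hessian of $x\mapsto\Theta(\|x\|^2)/2$ on $\mathbb R^2$ has norm at most $(L-1)/4$. For a small parameter $t>0$, put
$$\gamma:=\frac1{10L},\qquad K:=\frac{2L}{t},\qquad\omega:=\sqrt t,\qquad\sigma:=\sqrt{1-t}.$$

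We write $p\approx q$ if $p/q\to1$ as $t\to0$. All asymptotic statements are uniform in the iteration indices and in the horizon $N$. How small $t$ must be depends only on $c_2$. We identify $\mathbb R^2$ with $\mathbb C$, so that $p\cdot q=\operatorname{Re}(\bar pq)$, and we set $v:=-\omega+\mathrm i\sigma$.

### 4.1 A slow spiral

Given positive numbers $\varepsilon_k$ and $h_k$, define
$$\rho_k:=\frac{h_{k+1}}{h_k},\quad r_k:=\rho_k(1-\varepsilon_k),\quad z_k:=1+\varepsilon_k\omega v,\quad W_k:=1+\varepsilon_k-2\varepsilon_kt-\rho_k|z_k|^2.$$
Note that $|z_k|^2=1-2\varepsilon_kt+\varepsilon_k^2t$.

**Lemma 4.1.** *There are $\eta\in\,]0.70,0.72[$ and positive sequences $\{\varepsilon_k\}$, $\{h_k\}$ of period two such that*
$$\varepsilon_{k+1}W_k=\varepsilon_kr_k(1-r_k),\tag{9}$$
$$\varepsilon_k\approx t,\qquad|h_k-1|\approx\eta t/2,\qquad W_k\approx1-r_k\approx(1+(-1)^k\eta)t.$$

**Proof.** Let $\varepsilon=t+O(t^2)$ and $\rho=1+\eta'\varepsilon$ with $|\eta'|\le0.9$. Then $1-r=\varepsilon(1-\eta'+\eta'\varepsilon)$ and $W=\varepsilon(1-\eta'+O(t^2))$. Hence
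$$E(\varepsilon,\rho):=\frac{r(1-r)}W=1+t\Big(\eta'-1+\frac{\eta'}{1-\eta'}\Big)+O(t^2).$$
For $\eta\in[0.70,0.72]$, set $\varepsilon_1:=t$, $\rho_1:=1+\eta t$, $\varepsilon_2:=tE(\varepsilon_1,\rho_1)$, and $\rho_2:=1/\rho_1$. Then $\rho_2=1+(-\eta+O(t))\varepsilon_2$, so
$$E(\varepsilon_1,\rho_1)E(\varepsilon_2,\rho_2)=1+2t\,\frac{2\eta^2-1}{1-\eta^2}+O(t^2).$$
This is less than 1 at $\eta=0.70$ and greater than 1 at $\eta=0.72$. Choose $\eta$ for which it equals 1, put $h_1:=\rho_1^{-1/2}$ and $h_2:=\rho_1^{1/2}$, and extend periodically. $\square$

Let $M_k:=h_{k-1}/\varepsilon_{k-1}\approx1/t$ and $c_0:=(1-\gamma)M_1$. The points and gradients of the spiral are
$$x_1:=1,\qquad x_{k+1}:=z_kx_k,\qquad g_k:=h_kx_k\qquad(k\ge1).$$
One preliminary step lets us start from a multiple of the identity:
$$s_0:=10(-\gamma\omega+\mathrm i\sigma),\qquad x_0:=1-s_0,\qquad g_0:=-c_0s_0.$$
Put $s_k:=x_{k+1}-x_k$, $y_k:=g_{k+1}-g_k$, $e_k:=\mathrm is_k/|s_k|$, and $P_k:=-g_k\cdot s_k$. Then $P_0=c_0|s_0|^2$, and for $k\ge1$,
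$$s_k=\varepsilon_k\omega vx_k,\quad|s_k|\approx t^{3/2}|x_k|,\quad P_k=h_k\varepsilon_kt|x_k|^2\approx|s_k|^2/t,\quad g_{k+1}\cdot s_k=-r_kP_k.\tag{10}$$

**Lemma 4.2.** *There is $\tau\approx1/(\gamma t^2)$ such that $B_0:=\tau I$ and $B_{k+1}:=\mathcal B(B_k,s_k,y_k)$ satisfy*
$$B_ks_k=-\bar\alpha_kg_k\quad\text{with }\bar\alpha_k>0,\qquad k\ge0.$$
*With $q_k:=s_k^TB_ks_k/|s_k|^2$, we have $\bar\alpha_0=\tau/c_0$, $\bar\alpha_k\approx q_kt$ for $k\ge1$, and*
$$q_1\approx\frac{1-\gamma}{\gamma t},\qquad q_k\approx1-(-1)^k\eta\quad(k\ge2).$$

**Proof.** Define
$$B_1:=\frac{M_1}te_1e_1^T+\begin{pmatrix}\beta&0\\0&0\end{pmatrix},\qquad\beta:=\frac{c_0\sigma^2}{\gamma t}+c_0-\frac{h_1}{10\gamma\omega}\approx\frac{1-\gamma}{\gamma t^2}.$$
Since $e_1=-\sigma-\mathrm i\omega$ and $e_1\cdot s_0=-10\omega\sigma(1-\gamma)$, we get
$$B_1s_0=10c_0\sigma^2/\omega+10\,\mathrm ic_0\sigma-10\gamma\omega\beta=h_1+c_0s_0=y_0.$$
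By (4), $B_1=\tau e_0e_0^T+y_0y_0^T/(s_0\cdot y_0)$, where
$$\tau=\frac{|s_0|^2\det B_1}{s_0\cdot y_0}\approx\frac{M_1\beta}{c_0}\approx\frac1{\gamma t^2}.$$
So $B_1=\mathcal B(\tau I,s_0,y_0)$, and $q_1=\beta t$.

We next prove by induction that, for $k\ge1$,
$$(\mathrm ix_k)^TB_k(vx_k)=0,\qquad(\mathrm ix_k)^TB_k(\mathrm ix_k)=M_k|x_k|^2.\tag{11}$$
The case $k=1$ is immediate. For the inductive step, rotate and scale so that $x_k=1$, and drop the index $k$. Then $e=\mathrm iv$ and $y=h(\rho z-1)$. Evaluating the quadratic form (4) at the vector $\mathrm i$ shows that the coefficient of $ee^T$ is $M/t$. Therefore
$$B_{k+1}=\frac Mtee^T+\frac{yy^T}{h\varepsilon t(1-r)}.$$
Direct calculation gives
$$e\cdot(\mathrm iz)=-\omega(1-\varepsilon),\quad e\cdot(vz)=\varepsilon\omega\sigma,\quad y\cdot(\mathrm iz)=h\varepsilon\omega\sigma,\quad y\cdot(vz)=h\omega W.$$
By periodicity, (9) says that $M\varepsilon(1-\varepsilon)=hW/(1-r)$. Also, $W(1-\varepsilon)+\varepsilon^2\sigma^2=|z|^2(1-r)$. It follows that
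$$(\mathrm iz)^TB_{k+1}(vz)=\sigma\Big(\frac{hW}{1-r}-M\varepsilon(1-\varepsilon)\Big)=0,$$
$$(\mathrm iz)^TB_{k+1}(\mathrm iz)=M(1-\varepsilon)^2+\frac{h\varepsilon\sigma^2}{1-r}=\frac h\varepsilon|z|^2.$$
This is (11) for $k+1$. The same formulas give
$$|z|^2q_{k+1}=M\varepsilon^2\sigma^2+\frac{hW^2}{\varepsilon(1-r)}\approx1+(-1)^k\eta.$$
By (11), $B_ks_k$ is parallel to $g_k$. Taking the inner product with $s_k$ gives $\bar\alpha_k=q_k|s_k|^2/P_k\approx q_kt$. $\square$

Different turns of the spiral are far enough apart for convex interpolation.

**Lemma 4.3.** *Let $k,l\ge1$ be distinct, and let $\xi:=x_l/x_k$. Then*
$$|\xi-1|\ge(1-o(1))\min\{|l-k|,3\}\,t^{3/2},\qquad t\,|\operatorname{Re}\xi-1|\le(1+o(1))|\xi-1|^2.$$

**Proof.** Both claims are clear if $|\xi-1|\ge t$, so suppose that $|\xi-1|<t$. Every factor $z_k$ has $\ln|z_k|\approx-t^2$ and $\arg z_k\approx t^{3/2}$. Hence $p:=|l-k|\le3/t$, and the total rotation between $x_k$ and $x_l$ is $O(\sqrt t)$. Therefore $|\xi-1|\approx pt^{3/2}$ and $\big||\xi|^2-1\big|\approx2pt^2$. The second claim now follows from $p\le p^2$ and the identity $2(\operatorname{Re}\xi-1)=|\xi|^2-1-|\xi-1|^2$. $\square$

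From now on, fix a horizon $N$.

**Lemma 4.4.** *There is a $C^\infty$ function $f$ on $\mathbb R^2$, with bounded third derivatives and $I/16\preceq\nabla^2f\preceq O(1/t)I$, such that $f(0)=0$, $\nabla f(0)=0$, and*
$$\nabla f(x_k)=g_k\ \ (0\le k\le N),\qquad f(x_k)=\tfrac12|x_k|^2\ \ (1\le k\le N),\qquad f(x_0)=\tfrac12+\tfrac12P_0.$$

**Proof.** We apply Lemma 2.1 with $R=O(1/t)$. For distinct $k,l\ge1$, Lemma 4.3 and $\eta<0.72$ give
$$\Delta_{lk}=\tfrac12|x_l-x_k|^2-(h_k-1)|x_k|^2(\operatorname{Re}\xi-1)\ge\tfrac12(1-\eta-o(1))|x_l-x_k|^2\ge\tfrac18|x_l-x_k|^2,$$
$$|g_l-g_k|\le h_l|x_l-x_k|+t|x_k|=O(t^{-1/2})\,|x_l-x_k|.$$
For pairs containing the index 0, note that $|s_0|\approx10$ and $|x_l|\le1$ for $l\geq1$. Thus $\Delta_{l0}$ and $\Delta_{0l}$ are both at least $P_0/2-2c_0|s_0|-O(1)\ge25c_0$, while $|x_l-x_0|\le12$ and $|g_l-g_0|\le11c_0$. The inequalities involving the origin follow by letting one index tend to infinity. $\square$

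### 4.2 Two objectives that stop the line search

For $j\in\{2,3\}$, call step $k$ *flat for $j$* if $k\ge1$ and $k\equiv j\pmod2$. Let
$$p_k:=\tfrac12(x_k+x_{k+1}),\qquad\chi(x):=\tfrac12\big(\Theta(|x|^2)-|x|^2\big),\qquad K_2:=K,\qquad K_3:=4K.$$
Define
$$\varphi_j(x):=\frac{1+K_j}2|x|^2+K_j\sum_{k\le N\text{ flat for }j}|s_k|^2\,\chi\Big(\frac{x-p_k}{|s_k|}\Big).$$
For $0\le k<N$, put
$$y_{j,k}:=\nabla\varphi_j(x_{k+1})-\nabla\varphi_j(x_k),\qquad C_{j,0}:=\tau I,\qquad C_{j,k+1}:=\mathcal B(C_{j,k},s_k,y_{j,k}).$$
The actual and the predicted curvatures along $s_k$ are
$$\nu_{j,k}:=s_k\cdot y_{j,k}/|s_k|^2,\qquad q_{j,k}:=s_k^TC_{j,k}s_k/|s_k|^2.$$

**Lemma 4.5.** *For $j\in\{2,3\}$ and $0\le k<N$:*

(i) *$I\preceq\nabla^2\varphi_j\preceq LK\,I$ and $\nabla\varphi_j(x)=(1+K_j)x+O(Kt^{3/2}|x|)$;*

(ii) *if step $k$ is flat for $j$, then $\nu_{j,k}=1$ and $q_{j,k}\le8Kq_k$;*

(iii) *otherwise, $K_j\le\nu_{j,k}\le(2+o(1))K_j$ and $q_{j,k}\le4q_k$.*

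**Proof.** The $k$th term of the sum is supported in the disc of radius $0.9|s_k|$ about $p_k$. If $l>k$ have the same parity, then $p_l/p_k=x_l/x_k$, and Lemma 4.3 gives $|p_l-p_k|\ge(2-o(1))|s_k|$. So the discs for a given $j$ are disjoint. None contains $x_0$. No disc of even index contains $x_1$: we have $|x_1-p_2|\approx1.5|s_2|$, and Lemma 4.3 covers the others.

On the $k$th disc, $\varphi_j(x)-|x|^2/2$ is an affine function plus the convex function $\frac12K_j|s_k|^2\Theta(|x-p_k|^2/|s_k|^2)$. Also $|s_k|\approx t^{3/2}|x|$ there. This proves (i).

Along a flat step, $\nabla\varphi_j(x)=x+K_jp_k$, so $y_{j,k}=s_k$. For any other step,
$$y_{j,k}=s_k+K_j\big(\tfrac12s_{k-1}+s_k+\tfrac12s_{k+1}\big),$$
where the term $s_{k-1}$ is absent if $k\le1$, and the term $s_{k+1}$ is absent if $(j,k)=(2,0)$. The angle $\vartheta_k$ between $s_k$ and $s_{k+1}$ satisfies $\vartheta_0\approx(1-\gamma)\sqrt t$ and $\vartheta_k\approx t^{3/2}$ for $k\ge1$. This gives the claims about $\nu_{j,k}$. It also shows that the angle between $y_{j,k}$ and $s_k$ is $O(\vartheta_k)$.

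By (4), $C_{j,k+1}=\tau_ke_ke_k^T+y_{j,k}y_{j,k}^T/(s_k\cdot y_{j,k})$ for some $\tau_k>0$, with $\tau_0=\tau$. Its determinant is $\tau_k\nu_{j,k}$. Consequently,
$$q_{j,k+1}=\tau_k\sin^2\vartheta_k+\nu_{j,k}\big(1+O(\vartheta_k^2)\big),\qquad\frac1{\tau_{k+1}}=\frac{q_{j,k+1}}{\tau_k\nu_{j,k}}=\frac{\sin^2\vartheta_k}{\nu_{j,k}}+\frac{1+O(\vartheta_k^2)}{\tau_k}.$$
Since $\nu_{j,k}=O(1/t)=o(\tau)$, induction gives $\tau_k\le\tau$ for all $k$.

For $k\ge2$ we have $\tau\vartheta_{k-1}^2=O(t)$, and hence $q_{j,k}\approx\nu_{j,k-1}$. There are three cases.

- If step $k$ is not flat for $j$, then $q_{j,k}\approx1$, while $q_k\ge0.27$.
- If it is flat and $j=2$, then $q_{j,k}\le(2+o(1))K$, while $q_k\ge0.27$.
- If it is flat and $j=3$, then $q_{j,k}\le(8+o(1))K$, while $q_k\ge1.6$.

Finally, $q_{j,0}=q_0$ and $q_{j,1}\le(1+o(1))(q_1+8K)\le4q_1$, by the choice of $\gamma$. $\square$

Let $j_k:=2$ for odd $k$ and $j_k:=3$ for even $k$, and let $j_k':=5-j_k$. Objective $j_k$ will stop the line search at step $k$. For a given $k<N$, define
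$$\Phi_1(\zeta):=f(x_k+\zeta s_k),\quad\Phi_2(\zeta):=\varphi_2(x_k+\zeta s_k)+\delta_k\zeta,\quad\Phi_3(\zeta):=\varphi_3(x_k+\zeta s_k)-\delta_k\zeta,$$
where $\delta_k$ is chosen so that $\Phi'_{j_k}(1)=0$. The linear terms will be supplied by the third variable. Note that $\Phi_1'(0)=-P_k$, and that the unit step corresponds to $\zeta=1/\bar\alpha_k$.

**Lemma 4.6.** *For $0\le k<N$:*

(i) *$\Phi_j'(1)<0$ for $j\ne j_k$;*

(ii) *$\Phi_j'(0)<-\big(1+q_{j,k}/(2q_k)\big)P_k$ for $j=2,3$;*

(iii) *$\Phi_j(0)-\Phi_j(1)\ge P_k/2$ for all $j$;*

(iv) *if $k\ge2$, then $\Phi_{j_k}(1/\bar\alpha_k)>\Phi_{j_k}(0)$;*

(v) *if $k\le1$, then $\Phi_j'(1/\bar\alpha_k)<-c_2P_k$ for all $j$.*

**Proof.** By Lemma 4.2, $\bar\alpha_0,\bar\alpha_1\ge2L$.

Consider $j=1$. Items (i) and (iii) follow from (10), Lemma 4.4, and $g_1\cdot s_0<0$. For (v) with $k=1$, convexity gives $\Phi_1'(1/\bar\alpha_1)\le\Phi_1'(1)=-r_1P_1$, and $r_1\approx1$. For $k=0$,
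$$\Phi_1'(1/\bar\alpha_0)\le-P_0+O(1/t)|s_0|^2/\bar\alpha_0=-(1-O(t))P_0.$$

Next, the linear terms cancel in $\Phi_2+\Phi_3$, so Lemma 4.5(i) gives
$$\Phi'_{j_k'}(1)=(2+5K)\,x_{k+1}\cdot s_k+O\big(Kt^{3/2}|x_{k+1}||s_k|\big).$$
This is $\approx-50\gamma K\sqrt t$ for $k=0$, and $\approx-5KP_k$ for $k\ge1$. This completes (i). If step $k$ is flat for $j$, then $k\ge1$ and $j=j_k'$. In that case the last estimate, convexity, and Lemma 4.5(ii) give (ii), (iii), and (v).

Now let step $k$ be not flat for $j\in\{2,3\}$. Since $\Phi_j'(1)\le0$,
$$\Phi_j'(0)\le-s_k\cdot y_{j,k}\le-K|s_k|^2\le-(2L-o(1))P_k<-3P_k.$$
Together with Lemma 4.5(iii), this is (ii). Since $\varphi_j$ is convex with $LK$-Lipschitz gradient,
$$\Phi_j(0)-\Phi_j(1)\ge-\Phi_j'(1)+\frac{|y_{j,k}|^2}{2LK}\ge\frac{|s_k|^2}t\ge(1-o(1))P_k,$$
which gives (iii). For $k\le1$, item (v) follows from
$$\Phi_j'(1/\bar\alpha_k)\le-K|s_k|^2+LK|s_k|^2/\bar\alpha_k\le-K|s_k|^2/2<-P_k.$$

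For (iv), put $d_k:=s_k/\bar\alpha_k$. For $k\ge2$ we have $|s_k|=O(t|d_k|)$ and $|d_k|=O(\sqrt t\,|x_k|)$. Since $\Phi_{j_k}'(0)=-\nu_{j_k,k}|s_k|^2$, Lemma 4.5(i) yields
$$\Phi_{j_k}(1/\bar\alpha_k)-\Phi_{j_k}(0)\ge\tfrac12K|d_k|^2-O(K|s_k||d_k|)>0.\qquad\square$$

### 4.3 The three-objective problem

**Theorem 4.7.** *There is an absolute constant $C$ with the following property. Given $c_1,c_2$, there is $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and $N\ge1$, there are $a>0$, $x^0\in\mathbb R^3$, and a $C^\infty$ map $F:\mathbb R^3\to\mathbb R^3$ in $\mathcal F(a,\kappa a)$, with Lipschitz continuous Hessians, for which Algorithm 1 with $B_j^0=I$ has $\Psi\le C\kappa$ and admits a run with these properties.*

(i) *For $k<N$, the unit step is not admissible, $\alpha_k$ is exact, and $\lambda^k=(1,0,0)$.*

(ii) *However the run is continued after iteration $N$,*
$$\|x^k-x^*\|\ge\tfrac1{12}\big(1-C\kappa^{-2}\big)^k\|x^0-x^*\|,\qquad0\le k\le N.$$

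(iii) *For $1\le k\le N$, we have $u(x^k)\ge\frac12(1-C\kappa^{-2})^ku(x^1)$. The same holds with $F_1-\min F_1$ in place of $u$.*

**Proof.** Choose $N'\ge N$ with $13|x_{N'}|\le|x_N|/100$, and carry out the preceding construction with horizon $N'$. For $(x,w)\in\mathbb R^2\times\mathbb R$, define
$$\begin{aligned}F_1(x,w)&:=f(x)+\tfrac12w^2+\mu\,G(x)\sin w,\\F_2(x,w)&:=\varphi_2(x)+\tfrac12w^2+w/\mu,\\F_3(x,w)&:=\varphi_3(x)+\tfrac12w^2-w/\mu.\end{aligned}$$
We will choose a smooth compactly supported $G$ first, and a small $\mu>0$ afterwards. Let $x^0:=(x_0,0)$ and $B_j^0:=\tau I$. Dividing $F$ and the matrices by $\tau$ at the end gives $B_j^0=I$ without changing the run.

*An auxiliary iteration.* Given $\mu$ and step sizes $\alpha=(\alpha_k)_{k<N'}$, set
$$d^k:=-(B_1^k)^{-1}\nabla F_1(x^k),\qquad x^{k+1}:=x^k+\alpha_kd^k,$$
and update all three matrices by Step 4. The terms $\pm w/\mu$ do not affect gradient differences. Hence all these quantities are smooth in $(\mu,\alpha)$ near $(0,\bar\alpha)$.

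At $\mu=0$, the third components of $x^k$ and $d^k$ vanish for every $\alpha$, and the matrices are block diagonal with last entry $\tau$. At $(0,\bar\alpha)$, the planar parts are $x_k$, $d_k=s_k/\bar\alpha_k$, $B_k$, and $C_{j,k}$, by Lemmas 4.2 and 4.4. It follows that $d_3^k/\mu$ extends smoothly to $\mu=0$. Let $\pi_k$ be its value at $(0,\bar\alpha)$.

*Choice of $G$.* We claim that the numbers $\pi_k$ can be prescribed arbitrarily. Differentiate with respect to $\mu$ at $(0,\bar\alpha)$. The derivative of the third component of $\nabla F_1(x^k)$ is
$$\ell_k=G(x_k)+\sum_{l<k}\bar\alpha_l\pi_l.$$
Let $b_k\in\mathbb R^2$ be the derivative of the first two entries of the third row of $B_1^k$. Then $b_0=0$. Formula (3) and the equation $B_1^kd^k=-\nabla F_1(x^k)$ give
$$b_{k+1}=b_k+\frac{\ell_k}{g_k\cdot d_k}\,g_k+\frac{\ell_{k+1}-\ell_k}{s_k\cdot y_k}\,y_k,\qquad\tau\pi_k=-\ell_k-b_k\cdot d_k.$$
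Thus $\pi_k$ is a linear function of $G(x_0),\dots,G(x_k)$, and $\tau\pi_0=-G(x_0)$. Since $y_k\cdot d_{k+1}=s_k^TB_{k+1}d_{k+1}=-s_k\cdot g_{k+1}$, the coefficient of $G(x_{k+1})$ in $\tau\pi_{k+1}$ is
$$-1-\frac{y_k\cdot d_{k+1}}{s_k\cdot y_k}=-\frac{P_k}{s_k\cdot y_k}\ne0.$$
The points $x_k$ are distinct, so the claim follows. Fix $G$ such that $\bar\alpha_k\pi_k=\delta_k$ for all $k<N'$.

*Choice of the step sizes.* The functions $F_j(x^k+\zeta\alpha_kd^k)-F_j(x^k)$ of $(\zeta,\mu,\alpha)$ extend smoothly to $\mu=0$. At $(0,\bar\alpha)$ they equal $\Phi_j(\zeta)-\Phi_j(0)$. In particular, the smooth system
$$\nabla F_{j_k}(x^{k+1})\cdot d^k=0,\qquad0\le k<N',$$
holds at $(0,\bar\alpha)$. Its Jacobian with respect to $\alpha$ is triangular, with diagonal entries $d_k^T\nabla^2\varphi_{j_k}(x_{k+1})d_k>0$. The implicit function theorem gives a solution $\alpha(\mu)\to\bar\alpha$. We use these step sizes from now on.

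*The iteration is a run of Algorithm 1.* Only finitely many strict inequalities are involved, and they persist for small $\mu$. Since $P_k/\bar\alpha_k=q_k|d_k|^2$, Lemma 4.6(ii) gives, for $j=2,3$,
$$\nabla F_j(x^k)\cdot d^k+\tfrac12(d^k)^TB_j^kd^k<\nabla F_1(x^k)\cdot d^k<\tfrac12\nabla F_1(x^k)\cdot d^k.$$
The right-hand side is the minimum of the first model in (5), and it is attained at $d^k$. So $d^k$ solves (5), with $\theta_k<0$, $\lambda^k=(1,0,0)$, and $\mathcal D(x^k,d^k)=\nabla F_1(x^k)\cdot d^k$.

By Lemma 4.6(i), $\alpha_k$ is exact, so (7) holds. Item (iii) of that lemma and $c_1<1/2$ give (6). By items (iv) and (v), the unit step violates (6) for $k\ge2$ and violates (7) for $k\le1$. This proves (i).

*The estimates.* For small $\mu$, we have $F\in\mathcal F(1/32,C'/t)$ with an absolute constant $C'$, and the third derivatives are bounded. Take $t:=32C'/\kappa$. Then $\tau/b$ is of order $\kappa$, so $\Psi=O(\kappa)$. For $k\geq 1$,
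$$|x_k|\ge|x_k|^2\ge(1-3t^2)^k.$$

For $1\le k\le N'$, both $u(x^k)$ and $F_1(x^k)-\min F_1$ tend to $|x_k|^2/2$ as $\mu\to0$. This is clear for the latter, which bounds $u(x^k)$ from above. For the lower bound, take $z=(0,x_3^k)$ in the definition of $u$ and use $\varphi_j(x)-\varphi_j(0)\ge|x|^2/2$. This proves (iii).

Finally, (2) gives, for small $\mu$,
$$\|x^*\|\le\|x^{N'}\|+\big(256\,u(x^{N'})\big)^{1/2}\le13|x_{N'}|\le|x_N|/100.$$
Hence $\|x^k-x^*\|\ge0.98|x_k|$ for $1\le k\le N$, while $\|x^0-x^*\|\le11.1$. This proves (ii). $\square$

**Remark 4.1.** The theorem extends to every $m\ge3$ by repeating $F_3$. After the division by $\tau$, the constant $a$ is of order $\kappa^{-2}$. The map $F$ depends on $N$, and we do not bound its gradients or the Lipschitz constants of its Hessians in terms of $\kappa$. There is therefore no conflict with the eventual superlinear convergence proved in [15]. Neither the bound in Remark 3.1 nor the steepest descent bound in [19, Theorem 5.3] involves these quantities.

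## 5 Upper Bounds

Consider any run of Algorithm 1 on $F\in\mathcal F(a,b)$, with $m$ and $n$ arbitrary. With $s=x^{k+1}-x^k$ and $y_j=\nabla F_j(x^{k+1})-\nabla F_j(x^k)$, now let
$$q_{j,k}:=\frac{s^TB_j^ks}{\|s\|^2},\qquad\nu_{j,k}:=\frac{s\cdot y_j}{\|s\|^2}\in[a,b],\qquad\Lambda_k:=\max_j\frac{\|B_j^ks\|^2}{s^TB_j^ks}\ge\max_jq_{j,k}.$$
Let $i_k$ be an index attaining the maximum in $\mathcal D(x^{k+1},d^k)$, and put
$$w_{j,k}:=\max\Big\{\frac{q_{i_k,k}}{\nu_{i_k,k}},\ \frac{q_{j,k}}b\Big\},\qquad c:=\frac{c_1(1-c_2)}4.$$

**Lemma 5.1.** *For all $j$ and $k$,*
$$\|\nabla F_{\lambda^k}(x^k)\|^2\le2\Lambda_k|\theta_k|,\qquad F_j(x^k)-F_j(x^{k+1})\ge c\,w_{j,k}|\theta_k|.$$

**Proof.** We drop the index $k$. By (8) and convexity of $\|\cdot\|^2$,
$$\|\nabla F_\lambda(x)\|^2\le\sum_j\lambda_j\|B_jd\|^2\le2\Lambda|\theta|.$$
By (5), $-\nabla F_j(x)\cdot d\ge|\theta|+q_j\|d\|^2/2$ for all $j$. Hence (7) gives
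$$\alpha\nu_i\|d\|^2=y_i\cdot d\ge-(1-c_2)\nabla F_i(x)\cdot d\ge(1-c_2)\big(|\theta|+\tfrac12q_i\|d\|^2\big).\tag{12}$$
By (6), $F_j$ decreases by at least $c_1\alpha|\theta|$. By (12), this is at least $c|\theta|q_i/\nu_i$. If $\alpha\ge q_j/(4b)$, it is also at least $c|\theta|q_j/b$. If $\alpha<q_j/(4b)$, convexity and (12) show that the decrease is at least
$$-\alpha\nabla F_j(x+\alpha d)\cdot d\ge\alpha\|d\|^2\big(\tfrac12q_j-\alpha b\big)\ge\tfrac14\alpha q_j\|d\|^2\ge c|\theta|q_j/b.\qquad\square$$

**Lemma 5.2.** *Suppose that $N\ge\Psi$ iterations are performed. There is $C_m$, depending only on $m$, such that*
$$\sum_{k<N}\frac{w_{j,k}}{\Lambda_k}\ge\frac N{C_m\,b\,\kappa^{p}}\quad\text{for all }j,$$
*with $p=1$. If $m=2$, this also holds with $p=p_0:=(\sqrt5-1)/2$.*

**Proof.** We have $\|y_j\|^2\le b\,s\cdot y_j$. Taking traces in (3) and summing over $k$ and $j$ gives the first inequality below. The second follows from $\psi(B_j^{k+1}/b)\le\psi(B_j^k/b)+1+\ln(q_{j,k}/\nu_{j,k})$ and $\psi>0$:
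$$\sum_{k<N}\Lambda_k\le3mbN,\qquad\sum_{k<N}\ln\frac{q_{j,k}}{\nu_{j,k}}\ge-2N.\tag{13}$$
Since $w_{j,k}\ge\kappa^{-1}q_{j,k}/\nu_{j,k}$, the geometric mean of the $w_{j,k}$ is at least $e^{-2}/\kappa$. That of the $\Lambda_k$ is at most $3mb$. The arithmetic–geometric mean inequality gives the claim with $p=1$.

Let $m=2$, and let $j'$ be the index other than $j$. Put $S:=\{k<N:i_k=j'\}$ and $\varrho:=|S|/N$. Outside $S$ we have $w_{j,k}\ge q_{j,k}/\nu_{j,k}$. So the geometric mean of the $w_{j,k}$ is at least $e^{-2}\kappa^{-\varrho}$, which suffices if $\varrho\le p_0$.

Suppose that $\varrho>p_0$. Using (13) for $j'$, and the bound $\ln(q_{j',k}/\nu_{j',k})\le\ln\kappa+\Lambda_k/b$ outside $S$, we obtain
$$\sum_{k\in S}\ln w_{j,k}\ge\sum_{k\in S}\ln\frac{q_{j',k}}{\nu_{j',k}}\ge-8N-(1-\varrho)N\ln\kappa.$$
Here $|S|>N/2$ and $(1-\varrho)/\varrho<p_0$. Over $S$, the geometric mean of the $w_{j,k}$ is therefore at least $e^{-16}\kappa^{-p_0}$, and that of the $\Lambda_k$ is at most $12b$. Summing over $S$ completes the proof. $\square$

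**Theorem 5.3.** *Let $F\in\mathcal F(a,b)$, and suppose that Algorithm 1 performs $N\ge\Psi$ iterations. There is $C$, depending only on $m$, $c_1$, and $c_2$, such that:*

(i) *$u(x^N)\le C\kappa^2u(x^0)/N$, and if $m=2$, then $u(x^N)\le C\kappa^{(1+\sqrt5)/2}u(x^0)/N$;*

(ii) *if $\lambda^k=\lambda$ for all $k<N$, then $F_\lambda(x^N)-\min F_\lambda\le e^{-N/(C\kappa^2)}\big(F_\lambda(x^0)-\min F_\lambda\big)$;*

(iii) *$\|x^N-x^*\|^2\le\kappa\,e^{-N/(C\kappa^3)}\|x^0-x^*\|^2$.*

**Proof.** By (6), $u(x^k)$ is nonincreasing. By (1) and Lemma 5.1, $a\,u(x^k)\le\Lambda_k|\theta_k|$. Thus
$$u(x^0)\ge\min_j\big[F_j(x^0)-F_j(x^N)\big]\ge c\,a\,u(x^N)\min_j\sum_{k<N}\frac{w_{j,k}}{\Lambda_k},$$
and Lemma 5.2 gives (i).

Fix $\lambda$ in the unit simplex, and let $\Gamma_k:=F_\lambda(x^k)-\min F_\lambda$. Suppose that $a\Gamma_k\le A\Lambda_k|\theta_k|$ for some $A>0$ and all $k<N$. Lemmas 5.1 and 5.2 then give
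$$\Gamma_N\le\Gamma_0\exp\Big(-\frac{ca}A\sum_j\lambda_j\sum_{k<N}\frac{w_{j,k}}{\Lambda_k}\Big)\le\Gamma_0\exp\Big(-\frac{cN}{AC_m\kappa^2}\Big).$$
In case (ii), we may take $A=1$ by (1) and Lemma 5.1. For (iii), choose $\lambda$ such that $x^*$ minimizes $F_\lambda$. By (2),
$$\tfrac a2\|x^k-x^*\|^2\le\Gamma_k\le\tfrac b2\|x^k-x^*\|^2\le4\kappa\,u(x^k),$$
so we may take $A=4\kappa$. $\square$

**Remark 5.1.** Regard the run of Theorem 4.7 as starting at iteration 1. Its potential is still $O(\kappa)$, because the first update increases $\psi$ by $O(\log\kappa)$ at most. By Theorem 4.7(iii), halving $u$ then takes $\Omega(\kappa^2)$ iterations. Thus, for every fixed $m\ge3$, the exponent 2 cannot be lowered in Theorem 5.3(i) or (ii). By Theorem 5.3(i), no such example exists for $m=2$.

## 6 Conclusions

The multiobjective BFGS method with Wolfe line searches shares the qualitative convergence theory of the scalar method on strongly convex problems, but not its complexity. With three objectives it can be slower, by a factor of order $\kappa$, than the guarantees for both scalar BFGS and multiobjective steepest descent. This happens in three variables and with exact steps.

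Two questions remain open. For two objectives we have proved only upper bounds, and we do not know whether the scalar rate holds. For three or more objectives and arbitrary accuracy, the exponent of $\kappa$ lies between 2 and 3. By Theorem 5.3(ii), a slower example would need multipliers that change along the run.
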